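# A Sharp Dimension Threshold for Estimating the Number of Clusters via Generalized Variation of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian mixture model is usually summarized by the partition that minimizes a posterior expected loss, and the number of its blocks is reported as the number of clusters. A standard loss is the generalized variation of information, which has one weight $\lambda$, with default $\lambda=1$. We determine which weights give the correct number for Dirichlet and Pitman–Yor mixtures of Gaussians with known covariance in $\mathbb R^d$. The estimate is consistent for all well-separated mixtures with means in general position if and only if $\lambda\le 1/d$. For every larger weight, an open set of configurations is overestimated at arbitrarily large separation. Without general position, the threshold is still of order $1/d$, and we obtain the optimal order of separation. The guarantees also hold for approximate minimizers and under small misspecification.

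## 1 Introduction

Bayesian nonparametric mixtures cluster data without fixing the number of clusters in advance. Their output is a posterior distribution on partitions. Three questions arise when the data come from a mixture of $K$ components. This paper is about the third.

1. Mixing measure estimation: whether the posterior finds the locations and weights of the components;
2. Posterior cluster number: whether a partition drawn from the posterior has $K$ blocks;
3. Reported cluster number: whether the partition chosen to summarize the posterior has $K$ blocks.

For the first question, positive answers are available [2, 10]. For the second, Miller and Harrison [13] proved that Dirichlet and Pitman–Yor mixtures are inconsistent. Consistency can be restored by a prior on the number of components [14], in some models by a prior on the concentration parameter [3], or by post-processing tuned to a contraction rate [10]. However, even with a prior on the number of components, the posterior number can diverge under arbitrarily small misspecification [4].

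For the third question, Wade and Ghahramani [19] proposed to minimize the posterior expected variation of information (VI) [11]. Simulations suggest that this removes the spurious clusters [5, 19], and recent applied work still justifies the choice by these simulations [1]. Dahl, Johnson and Müller [6] generalized VI by giving different weights to splitting and merging errors. The closest theory that we know is due to Rajkowski [17]. It concerns the maximum a posteriori partition and identifies its limit for bounded data. It leaves open whether VI, or any weighting of it, recovers the number of components.

We answer this question for the whole family of weights. Our contributions are as follows.

- We prove that the critical weight is exactly $1/d$ for means in general position, and that the critical weight itself is consistent. The default loss is therefore correctly weighted on the line and in no higher dimension.
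- For arbitrary means, $\lambda\le1/(4d)$ is sufficient and $\lambda\le 1/(2d-1)$ is necessary. The required separation has order $\sqrt{\log(1/w_*)}$, where $w_*$ is the smallest mixing weight.
- The guarantees do not depend on the parameters of the prior. They hold for every large light-tailed data set close to the mixture, and for approximate minimizers that no merge can improve.

**Denotation.** We write $|\cdot|$ for the Euclidean norm and for cardinality, $t_+=\max\{t,0\}$, and $\hat y=y/|y|$. Entropy $H$ and mutual information $I$ are in nats. The vector $\xi$ is standard Gaussian in $\mathbb R^d$. The block of a partition $\mathcal A$ containing $i$ is $\mathcal A(i)$.

## 2 Preliminaries

Let $\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\}$. The prior $\Pi$ is the Pitman–Yor process [16],
$$G=\sum_{j\ge1}W_j\delta_{\vartheta_j},\qquad W_j=Y_j\prod_{l<j}(1-Y_l),\qquad Y_j\sim\mathrm{Beta}(1-\sigma,\alpha+j\sigma),$$
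with $\alpha>0$ and $0\le\sigma<1$. All $Y_j,\vartheta_j$ are independent, and the $\vartheta_j$ have a common density on $\Theta$ that is bounded away from zero. The Dirichlet process is the case $\sigma=0$.

Given $G$, the model draws independent $Z_i\sim G$ and $x_i\sim N(Z_i,I_d)$. Ties among $Z_1,\dots,Z_n$ define the latent partition $\mathcal C$. We write $\Pi_n$ and $\mathbb E_n$ for the posterior and its expectation.

Regard a partition as a random variable by choosing an index uniformly. For $\lambda>0$, put $\beta=1+\lambda$. Up to scaling, the generalized VI loss is
$$H(\mathcal A\mid\mathcal C)+\lambda H(\mathcal C\mid\mathcal A)=\frac1n\sum_{i=1}^n\Big[\log|\mathcal C(i)|+\lambda\log|\mathcal A(i)|-\beta\log|\mathcal A(i)\cap\mathcal C(i)|\Big].\tag{1}$$
We call its posterior expectation the *risk* of $\mathcal A$. Let $\hat{\mathcal A}_n$ be any minimizer of the risk, and let $\hat K_n$ be its number of blocks.

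**Definition 1 (Regular Data).** A sequence of data sets with sizes $n\to\infty$ and empirical measures $P_n$ is *regular with limit $P$* if $P_n\to P$ weakly, $P$ has a Lebesgue density, and $\sup_n\int e^{\kappa|x|^2}dP_n<\infty$ for some $\kappa>0$.

Independent samples from a finite Gaussian mixture are almost surely regular.

**Theorem 1 (Zero Gap).** For regular data there is $u_0>0$ such that, for all large $n$, every block of $\hat{\mathcal A}_n$ has at least $u_0n$ elements.

The term *zero gap* is from Pan and Zhang [15], who obtain such a gap in concave regularized regression by comparing a minimizer with the vector in which one coordinate is deleted. The corresponding comparison here merges a block into the largest one. Rajkowski [17] has a related bound for those blocks of the maximum a posteriori partition that meet a fixed ball.

The zero gap lets the number of blocks pass to the limit. Define
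$$f(x,\theta)=e^{\langle x,\theta\rangle-|\theta|^2/2},\qquad f_G(x)=\int f(x,\theta)\,G(d\theta),\qquad \ell_G(x,\theta)=\frac{f(x,\theta)}{f_G(x)}.$$
Let $G^*$ maximize $\int\log f_G\,dP$ over probability measures on $\Theta$. It is unique by Lemma 2.

**Definition 2 (Population Problem).** A *soft partition* is a finite family of measurable functions $g_q\ge0$ with $\sum_qg_q=1$ and $p_q=\int g_q\,dP>0$. With $\nu_q(\theta)=\int g_q(x)\ell_{G^*}(x,\theta)\,P(dx)$, let
$$F(g)=\sum_q\Big[p_q\log\frac1{p_q}-\beta\int\nu_q\log\frac{\nu_q}{p_q}\,dG^*\Big].$$
We denote by $\mathcal K_\lambda(P)$ the set of the numbers of labels $q$ of the minimizers of $F$.

**Theorem 2.** For regular data with limit $P$, the set $\mathcal K_\lambda(P)$ is non-empty and contains $\hat K_n$ for all large $n$.

Now let $P=\sum_{z=1}^Kw_zN(\theta_z,I_d)$, with positive weights and distinct means in $\Theta$. Then $G^*=\sum_zw_z\delta_{\theta_z}$. Let $Z$ be the component of $X\sim P$, and draw a label $Q$ with probabilities $g_q(X)$. In this case
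$$F(g)=H(Q)-\beta I(Q;Z).\tag{2}$$
This is the deterministic information bottleneck objective of Strouse and Schwab [18]. It involves neither $\Theta$ nor the prior.

## 3 Cluster Number Estimation of Exact Minimizers

We say that $\lambda$ is *consistent* for a mixture $P$ if, under independent sampling from $P$, almost surely $\hat K_n=K$ for all large $n$. We say that $\lambda$ *overestimates* if almost surely $\hat K_n>K$ for all large $n$. Each statement is meant to hold for every prior of Section 2 whose ball $\Theta$ contains the means.

A *shape* is a tuple $v=(v_1,\dots,v_K)$ of distinct points. It is in *general position* if no $d+2$ of them lie on a common sphere. This holds for Lebesgue-almost every shape, and for every shape when $d=1$. For a scale $s>0$, write
$$P^{(s)}=\sum_zw_zN(sv_z,I_d).$$

**Theorem 3 (Sharp Threshold).** Let $d\ge1$.

1. Suppose $0<\lambda\le1/d$. For every shape in general position and all positive weights, $\lambda$ is consistent for $P^{(s)}$ for all sufficiently large $s$.
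2. Suppose $\lambda>1/d$. There is a non-empty open set of shapes such that, for each of them and all positive weights, $\lambda$ overestimates for $P^{(s)}$ for all sufficiently large $s$.

**Corollary 1.** Ordinary VI is consistent at all large scales for every shape in general position if and only if $d=1$. The loss $d\,H(\mathcal A\mid\mathcal C)+H(\mathcal C\mid\mathcal A)$ has this property in every dimension.

The scale required in Theorem 3 depends on the shape. A smaller weight gives a guarantee that is uniform over all shapes. Let $\Delta=\min_{k\ne z}|\theta_k-\theta_z|$ and $w_*=\min_zw_z$.

**Theorem 4 (Arbitrary Means).**

1. If $0<\lambda\le1/(4d)$, there is a constant $C_{d,\lambda}$ such that $\lambda$ is consistent for every mixture with $\Delta^2\ge C_{d,\lambda}\log(2/w_*)$.
2. If $\lambda>1/(2d-1)$, there are a shape and weights for which $\lambda$ overestimates at all sufficiently large scales.

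We prove both theorems as statements about $\mathcal K_\lambda(P)$. They therefore also describe when the bottleneck (2) has exactly one cell per component.

## 4 Discussion on Theorem 3

### 4.1 The origin of the threshold

The surplus blocks in Theorem 3 contain a positive fraction of the data, by Theorem 1. They collect points whose component is uncertain.

The following informal calculation explains the constant. In general position, at most $d+1$ means are nearest to one point. Suppose they are at distance $r$ and equally likely. Giving a neighborhood of this point its own label costs about $r^2/2$ per observation. Assigning it to one of the means is wrong with probability $d/(d+1)$, and each error costs at most about $\beta r^2/2$. The two costs are equal at $\lambda=1/d$.

For the converse, we surround a regular simplex with a dense shell of other means. This makes the cells thin, so errors are as expensive as possible. The difficult step is to exclude optimal cells that collect distant pieces of other cells' boundaries.

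### 4.2 The order of separation

The dependence on $w_*$ in Theorem 4 cannot be improved.

**Proposition 1.** Let $\lambda\le1$ and $K=2$, with weights $1-w$ and $w$. If $\Delta^2<\frac13\log\frac{1-w}{w}$, then $\mathcal K_\lambda(P)=\{1\}$.

### 4.3 Low-dimensional configurations

If the means span an affine subspace of dimension $d'<d$, the positive results apply inside that subspace with $d'$ in place of $d$. Indeed, averaging $g$ over the orthogonal Gaussian coordinates does not change the law of $(Q,Z)$. Hence projection leaves $\mathcal K_\lambda(P)$ unchanged.

## 5 Cluster Number Estimation of Approximate Minimizers

Search algorithms such as those of [6] need not find an exact minimizer, and data need not follow the model. Call a partition *$\varepsilon$-stable* if its risk is within $\varepsilon$ of the minimum and no merge of two blocks lowers its risk. Any partition with the first property acquires the second after at most $n-1$ improving merges.

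**Theorem 5 (Robustness).** Fix the prior, $\lambda$, and a Gaussian mixture $P$ with means in $\Theta$ and $\mathcal K_\lambda(P)=\{K\}$. For all $\kappa,M>0$ there are $\varepsilon>0$ and $n_0$ with the following property. If a data set satisfies

1. $n\ge n_0$ and $\int e^{\kappa|x|^2}dP_n\le M$;
2. the 1-Wasserstein distance between $P_n$ and $P$ is at most $\varepsilon$;

then every $\varepsilon$-stable partition has exactly $K$ blocks.

The hypothesis on $P$ holds in part 1 of Theorems 3 and 4. The statement is deterministic, so it covers dependent data and small departures from Gaussian components. In contrast to coarsening [12], it uses the unmodified posterior.

## 6 Conclusion

Generalized VI recovers the number of well-separated components in general position exactly when merging errors receive at most $1/d$ times the weight of splitting errors.

Our analysis assumes a known covariance and a compactly supported base measure, and it gives no explicit sample size. It concerns the risk itself, not the Jensen lower bound used for computation in [5, 19]. For degenerate shapes, the exact threshold between $1/(4d)$ and $1/(2d-1)$ remains open when $d\ge2$.

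## 7 Technical Proofs

We start with three lemmas for regular data. Put $\Lambda(x)=2R|x|+R^2$, so that $|\log\ell_G(x,\theta)|\le\Lambda(x)$, and put $\mathcal L_n(G)=\prod_if_G(x_i)$. The first lemma uses the moment matching technique of Ghosal and van der Vaart [8].

**Lemma 1.** For large $n$, $\int\mathcal L_n\,d\Pi\ge e^{-r_n}\sup_G\mathcal L_n(G)$, where $r_n=\lceil(\log n)^{2d+2}\rceil$.

**Proof.** Regularity gives $\max_i|x_i|=O(\sqrt{\log n})$. Hence $f$, $1/f$ and $|\nabla_\theta f|$ are at most $n^{o(1)}$ at the data, uniformly on $\Theta$.

Fix $G'$ and let $m=\lceil\log n\rceil$. By Carathéodory's theorem, some $G''=\sum_{j\le N}u_j\delta_{t_j}$ on $\Theta$, with $N=(m+1)^d+1$, gives the same integral as $G'$ to $e^{-|\theta|^2/2}$ times any polynomial of degree at most $m$. Taylor expansion of $e^{\langle x,\theta\rangle}$ gives $|f_{G''}(x_i)-f_{G'}(x_i)|\le n^{-2}$ for large $n$.

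Write $u_j=y_j\prod_{l<j}(1-y_l)$ with $y_j\in[0,1]$. Consider the event that $|Y_j-y_j|\le n^{-2}$ and $|\vartheta_j-t_j|\le n^{-2}$ for all $j\le N$. On it, $|W_j-u_j|\le Nn^{-2}$, so
$$f_G(x_i)\ge f_{G'}(x_i)-n^{-2+o(1)}\ge(1-1/n)f_{G'}(x_i).$$
The event is an intersection of $2N$ independent events, each of probability at least $n^{-O(N)}$. The lemma follows. ∎

**Lemma 2.** The measure $G^*$ is unique, and $\Pi_n(U)\to1$ for every weak neighborhood $U$ of $G^*$. Moreover, with $\varrho=(1-\sigma)/2$ and $T=\sum_jW_j^{1-\varrho}$, we have $\mathbb E_nT=O(r_n)$.

**Proof.** The map $G\mapsto\int\log f_G\,dP$ is continuous on a compact space. By strict concavity, two maximizers have the same $f_G$ on a set of positive Lebesgue measure. They coincide by analyticity and uniqueness of Laplace transforms.

The functions $\log f_G$ are $R$-Lipschitz, and $P_n\to P$ in 1-Wasserstein distance. So $n^{-1}\log\mathcal L_n$ converges uniformly. Lemma 1 then gives $\Pi_n(U^c)\le e^{r_n-cn}$ for some $c>0$.

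For an integer $r\ge1$, put $a=\alpha+r$. The Beta moment formula gives, under the prior,
$$\|Y_j\|_r\le\frac{a}{a+(j-1)\sigma},\qquad\|1-Y_j\|_r\le1-\frac{1-\sigma}{a+(j-1)\sigma}.$$
Thus $\|W_j\|_r\le(1+(j-1)\sigma/a)^{-1/\sigma}$, read as $e^{-(j-1)/a}$ if $\sigma=0$. Summing gives $\|T\|_r\le\sum_j\|W_j\|_r^{1-\varrho}\le1+a/\varrho$. Since $d\Pi_n/d\Pi\le e^{r_n}$, the choice $r=r_n$ yields $\mathbb E_nT\le e\|T\|_{r_n}$. ∎

For a non-empty $B\subset\{1,\dots,n\}$, let $\bar\ell_B(\theta)$ and $\Gamma_B$ be the averages of $\ell_G(x_i,\theta)$ and $e^{\Lambda(x_i)}$ over $i\in B$. Then $1/\Gamma_B\le\bar\ell_B\le\Gamma_B$. By Jensen's inequality and regularity, for each $t\ge1$ there is a constant $M_t$ with
$$\Gamma_B\le(M_tn/|B|)^{1/t}.\tag{3}$$
Write $W(i)=G(\{Z_i\})$ and define
$$J(B)=\frac1{|B|}\sum_{i\in B}\mathbb E_n\log\frac{|B\cap\mathcal C(i)|}{|B|W(i)},\qquad J_0(B)=\mathbb E_n\int\bar\ell_B\log\bar\ell_B\,dG.$$
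By (1), the risk of $\mathcal A$ differs by a term independent of $\mathcal A$ from
$$F_n(\mathcal A)=\sum_{B\in\mathcal A}\frac{|B|}n\Big[\log\frac n{|B|}-\beta J(B)\Big].$$

**Lemma 3.** For every $\epsilon>0$ there is $c$ such that $|J(B)|\le\epsilon\log(n/|B|)+c$ for all large $n$ and all $B$. For fixed $u>0$, $J(B)-J_0(B)\to0$ uniformly over $|B|\ge un$.

**Proof.** Given $G$ and the data, the $Z_j$ are independent with laws $\ell_G(x_j,\cdot)G$. Condition also on $Z_i$, where $i\in B$, and put $M_i=|B|W(i)\bar\ell_B(Z_i)$. Then $|B\cap\mathcal C(i)|=1+S$, where $S$ is a sum of independent Bernoulli variables with total mean $\mu\in[M_i-1,M_i]$. We have
$$\mathbb E\frac1{1+S}=\int_0^1\mathbb E\,t^S\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\min\{1,1/\mu\}.$$
Jensen's inequality gives
$$\log\max\{1,M_i-1\}\le\mathbb E\log(1+S)\le\log(1+M_i).\tag{4}$$
Consequently $|\mathbb E\log(1+S)-\log M_i|\le\log(1+2/M_i)\le\varrho^{-1}\log(1+2M_i^{-\varrho})$. Also,
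$$\frac1{|B|}\sum_{i\in B}\mathbb E_nM_i^{-\varrho}=|B|^{-\varrho}\,\mathbb E_n\sum_j\big(W_j\bar\ell_B(\vartheta_j)\big)^{1-\varrho}\le|B|^{-\varrho}\,\Gamma_B\,\mathbb E_nT.$$
Another use of Jensen's inequality shows that
$$|J(B)-J_0(B)|\le\varrho^{-1}\log\big(1+2|B|^{-\varrho}\,\Gamma_B\,\mathbb E_nT\big).$$
With (3) and Lemma 2, this proves the second claim.

Since $0\le J_0(B)\le\log\Gamma_B$, we also obtain
$$|J(B)|\le(1+\varrho^{-1})\log\Gamma_B+\varrho^{-1}\log\big(1+2|B|^{-\varrho}\,\mathbb E_nT\big).$$
Use (3) with large $t$ for the first term. The second term is bounded when $|B|\ge\sqrt n$. Otherwise it is $O(\log\log n)=o(\log(n/|B|))$. ∎

We prove Theorems 1 and 2 for any sequence $\hat{\mathcal A}_n$ of $o(1)$-stable partitions.

### 7.1 Proof of Theorem 1

Take $\epsilon=1/(2\beta)$ in Lemma 3. Comparison with the one-block partition gives
$$H(\hat{\mathcal A}_n)/2-\beta c\le F_n(\hat{\mathcal A}_n)\le\beta c+o(1).$$
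So the entropy is bounded, and the largest block $B'$ has at least $u_1n$ elements for a constant $u_1>0$.

Let $B$ be another block, and merge the two into $U=B\cup B'$. The sum $\sum_i\log|\mathcal A(i)|$ increases by at most $|B|(\log(|U|/|B|)+1)$.

Consider next $\sum_i\mathbb E_n\log|\mathcal A(i)\cap\mathcal C(i)|$. Its terms with $i\in B'$ do not decrease. For $i\in B$, apply (4) to $U$ and use $\max\{1,M_i-1\}\ge M_i/2$. The sum therefore increases by at least
$$|B|\Big[\log\frac{|U|}{|B|}-\log(2\Gamma_U)-J(B)\Big].$$
The merge does not lower the risk, so
$$\log\frac{|U|}{|B|}\le\lambda+\beta\log(2\Gamma_U)+\beta J(B)\le\frac12\log\frac n{|B|}+O(1).$$
As $|U|\ge u_1n$, the ratio $n/|B|$ is bounded. ∎

### 7.2 Proof of Theorem 2

Say that partitions $\mathcal A_n=\{B_1,\dots,B_N\}$ converge to a soft partition $g$ if $n^{-1}\sum_{i\in B_q}\delta_{x_i}\to g_qP$ weakly for each $q$. We claim that then $F_n(\mathcal A_n)\to F(g)$.

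The function $\ell_G(x,\theta)$ is jointly continuous, $(G,\theta)$ ranges over a compact set, and the envelope $e^\Lambda$ is uniformly integrable. Hence $\bar\ell_{B_q}(\theta)\to p_q^{-1}\int g_q\,\ell_G(\cdot,\theta)\,dP$ uniformly in $(G,\theta)$. Thus $\int\bar\ell_{B_q}\log\bar\ell_{B_q}\,dG$ converges uniformly to a continuous function of $G$. Lemmas 2 and 3 give the claim.

Every soft partition $g$ is such a limit. To see this, cut $\mathbb R^d$ into finitely many small cubes and a remainder of small mass. Divide the observations in each part among the labels in proportion to the integrals of $g_q\,dP$ over that part. The boundaries are $P$-null, so refining slowly enough gives convergence.

By Theorem 1 and tightness, every subsequence of $\hat{\mathcal A}_n$ has a further subsequence with a constant number $N$ of blocks that converges to some $g$ with all $p_q\ge u_0$. The preceding paragraphs show that $g$ minimizes $F$. Hence $N\in\mathcal K_\lambda(P)$, and no subsequence of $\hat K_n$ can stay outside this set. ∎

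### 7.3 Optimality conditions for the population problem

From now on $P$ is a finite Gaussian mixture and $g$ minimizes (2). The case $K=1$ is immediate, so let $K\ge2$. Write $\pi_z(x)=\mathbb P(Z=z\mid X=x)$ and $m_{qz}=\mathbb P(Q=q,Z=z)>0$. For a positive vector $m$, define
$$a_z(m)=\log\frac{w_z}{m_z}+\lambda\log\frac{\sum_lm_l}{m_z},\qquad\psi(m)=\sum_zm_za_z(m).$$
The function $\psi$ is concave, extends continuously to non-negative vectors, and has partial derivatives $a_z(m)-1$. Minimizing $F$ is the same as minimizing
$$L=F+\lambda H(Z)=H(Q\mid Z)+\lambda H(Z\mid Q)=\sum_q\psi(m_q).$$
Put $a_{qz}=a_z(m_q)\ge0$ and define the *cost* $c_q(x)=\sum_z\pi_z(x)a_{qz}$. Note that
$$\log(w_*/p_q)\le\log(w_z/m_{qz})\le a_{qz}\le\beta\log(1/m_{qz}).\tag{5}$$

A *piece* is a family $0\le h_q\le g_q$ with mass $\rho=\sum_q\int h_q\,dP>0$. Its component law and its mean cost are
$$\bar\pi_z=\rho^{-1}\sum_q\int h_q\pi_z\,dP,\qquad\bar c=\rho^{-1}\sum_q\int h_qc_q\,dP.$$
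Part 1 of the next lemma is the assignment rule of [18]; see also [7]. An analogous rule is used in [9] to count the cells of entropy-constrained quantizers.

**Lemma 4.**

1. For almost every $x$ with $g_q(x)>0$, we have $c_q(x)\le c_k(x)$ for all labels $k$.
2. If a piece has $h_k=0$, then $\bar c\le\beta\sum_z\bar\pi_z\log\big(1/\max\{m_{kz},\rho\}\big)+\beta\log(eK)$.
3. Every piece satisfies $\bar c\le\log(1/\rho)+\beta\log(eK)$.

**Proof.** By concavity, moving $h=g_q1_{\{c_q>c_k\}}$ from $q$ to $k$ changes $L$ by at most $\int h(c_k-c_q)\,dP$. This proves part 1.

Again by concavity, removing a piece changes $L$ by at most $\rho(1-\bar c)$. Adding $y=\rho\bar\pi$ to label $k$ changes it by
$$\langle m_k,a(m_k+y)-a(m_k)\rangle+\langle y,a(m_k+y)\rangle\le\lambda\rho+\beta\rho\sum_z\bar\pi_z\log\frac1{m_{kz}+\rho\bar\pi_z}.$$
The total change is non-negative. Since $m_{kz}+\rho\bar\pi_z\ge\bar\pi_z\max\{m_{kz},\rho\}$ and $H(\bar\pi)\le\log K$, part 2 follows. Giving the piece a new label instead adds $\psi(y)\le\rho(\log(1/\rho)+\beta\log K)$, which proves part 3. ∎

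**Lemma 5.** There is $C_\lambda$ such that, if $\Delta^2\ge C_\lambda\log(2/w_*)$, the labels can be named so that they include $1,\dots,K$ and $\mathbb P(Q\ne Z)\le e^{-\Delta^2/10}$.

**Proof.** The nearest-mean rule errs with probability at most $Ke^{-\Delta^2/8}$. By Fano's inequality, its value of $L$ is at most $\beta K(1+\Delta^2/8)e^{-\Delta^2/8}$. Since $K\le1/w_*$, for large $C_\lambda$ the minimizer satisfies
$$\delta:=H(Q\mid Z)+H(Z\mid Q)\le e^{-\Delta^2/10}<w_*.$$
Let $q(k)$ be the likeliest label given $Z=k$, and $z(q)$ the likeliest component given $Q=q$. Any probability vector $t$ satisfies $1-\max_jt_j\le H(t)$. Hence $\mathbb P(Q\ne q(Z))+\mathbb P(Z\ne z(Q))\le\delta$. As $\delta<w_*$, this forces $z(q(k))=k$ for every $k$. Rename $q(k)$ as $k$. ∎

We call $1,\dots,K$ the *main* labels and the others *surplus* labels.

For a shape $v$, let $\mathcal V_k$ be the closed Voronoi cell of $v_k$, and put $D_{kz}=\operatorname{dist}(v_z,\mathcal V_k)^2$. For a minimizer at scale $s$ and a main label $k$, put $\gamma_{kz}=2s^{-2}\log(1/m_{kz})$. Since $p_k\to w_k$, we have $2s^{-2}a_{kz}=\beta\gamma_{kz}+o(1)$ as $s\to\infty$.

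**Lemma 6.** Fix $v$, $w$ and $\lambda$. There is $\tau\in(0,1/2)$ such that, for large $s$, $g_k=1$ almost everywhere on $\{\pi_k\ge1-\tau\}$. Moreover, $\gamma_{kz}\le D_{kz}+o(1)$.

**Proof.** Lemma 5 and (5) give $a_{kk}=o(1)$ and $a_{qk}\ge c_1s^2$ for all $q\ne k$, with $c_1>0$. By Cauchy–Schwarz,
$$(m_{kk}/w_k)^2\le e^{s^2|v_k-v_z|^2}\,m_{kz}/w_z,$$
so $a_{kz}\le c_2s^2$. On $\{\pi_k\ge1-\tau\}$, label $k$ therefore costs at most $\tau c_2s^2+o(1)$. Every other label costs at least $(1-\tau)c_1s^2$. For small $\tau$, Lemma 4(1) gives the first claim.

If $y$ is interior to $\mathcal V_k$, the unit ball around $sy$ lies in this set for large $s$. Thus $\gamma_{kz}\le|y-v_z|^2+o(1)$. Take the infimum over $y$. ∎

### 7.4 Proof of Theorem 3, part 1

By Theorem 2 and Lemma 5, it suffices to exclude surplus labels. Suppose that, along a sequence $s\to\infty$, a minimizer has a surplus label $q$ of mass $p$. Then $p\to0$. By (5) and Lemmas 4(1) and 6, almost every $x$ with $g_q(x)>0$ satisfies
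$$\max_z\pi_z(x)<1-\tau,\qquad\log\frac{w_*}p\le\beta\sum_z\pi_z(x)\log\frac1{m_{kz}}\quad(k=1,\dots,K).\tag{6}$$
In particular, $\log(1/p)=O(s^2)$.

Choose $b$ with $\mathbb P(|\xi|>b)=p/2$, so that $b^2\sim2\log(1/p)$. Label $q$ has positive mass within distance $b$ of the means. Pick a point $x$ there that satisfies (6). Along a subsequence, $x/s\to y$ and $\pi(x)\to\pi$.

Let $r=\min_z|y-v_z|$, and let $N$ be the set of indices attaining this minimum. The vector $\pi$ is supported on $N$. It is not a point mass, so $r>0$. Since $r^2\le\liminf b^2/s^2$, (6) and Lemma 6 give
$$r^2\le\beta\sum_{z\in N}\pi_zD_{kz}\qquad(k=1,\dots,K).\tag{7}$$
For $k,z\in N$ we have $y\in\mathcal V_k$, so $D_{kz}\le r^2$. Also $D_{kk}=0$. Hence (7) implies
$$\pi_k\le\frac\lambda{1+\lambda}\le\frac1{d+1}\qquad(k\in N).$$
General position gives $|N|\le d+1$. For $\lambda<1/d$ this is a contradiction. For $\lambda=1/d$, it forces $|N|=d+1$, a uniform $\pi$, and $D_{kz}=r^2$ for all distinct $k,z\in N$. Two cases remain.

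*Case 1: $\lambda=1/d$ and $d\ge2$.* Since $|N|\ge3$, there are distinct $z,z'\in N$ such that $v_z-y$ and $v_{z'}-y$ are not opposite. The open balls of radius $r$ around $v_z$ and $v_{z'}$ then have common points arbitrarily near $y$. Such a point lies in $\mathcal V_k$ for some $k\in N$. This gives both $D_{kz}<r^2$ and $D_{kz'}<r^2$. One of $z,z'$ differs from $k$, a contradiction.

*Case 2: $\lambda=d=1$.* Order the means $\theta_k=sv_k$. The set $\{\max_z\pi_z<1-\tau\}$ is covered by intervals $I_1,\dots,I_{K-1}$ of length $O(1/s)$, centered at the midpoints of consecutive means. Put
$$\varepsilon_k=s^{-1}e^{-(\theta_{k+1}-\theta_k)^2/8}.$$
Within distance $O(1/s)$ of the $k$-th midpoint, the two adjacent component densities have exact order $s\varepsilon_k$. All others are smaller by a factor $e^{-cs^2}$. Thus $\mathbb P(X\in I_k)=O(\varepsilon_k)$.

By Lemma 6, labels $k$ and $k+1$ own the intervals of length $1/s$ on the two sides of $I_k$. So $m_{k,k+1}$ and $m_{k+1,k}$ are at least a constant times $\varepsilon_k$.

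Choose $k$ with $\mathbb P(Q=q,X\in I_k)\ge p/K$. Then $p=O(\varepsilon_k)$. Apply (6) with labels $k$ and $k+1$. On the part of label $q$ in $I_k$,
$$\log\frac1p\le2\min\{\pi_k,\pi_{k+1}\}\log\frac1{\varepsilon_k}+O(1)\le\big(1-|\pi_k-\pi_{k+1}|\big)\log\frac1{\varepsilon_k}+O(1).$$
It follows that $\varepsilon_k=O(p)$ and that $|\pi_k-\pi_{k+1}|=O(s^{-2})$ on this part. The function $\log(\pi_{k+1}/\pi_k)$ is affine with slope of order $s$, so this part lies in an interval of length $O(s^{-3})$. Therefore $p/K=O(s^{-2}\varepsilon_k)$, which contradicts $\varepsilon_k=O(p)$. ∎

### 7.5 Proof of Theorem 3, part 2

For $0<\epsilon<1/10$, call a shape an *$\epsilon$-shell* if

- $\big||v_z|^2-1\big|<\epsilon^3$ for all $z$;
- every unit vector is at distance less than $\epsilon$ from some $v_z$;
- $|v_k-v_z|>\epsilon/4$ for $k\ne z$.

**Lemma 7.** Fix an $\epsilon$-shell and positive weights. Suppose that, along a sequence $s\to\infty$, a minimizer has no surplus label. Then, for all $k,z$,
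$$\gamma_{kz}\ge1-\langle\hat v_k,v_z\rangle_+^2-c\epsilon-o(1),$$
where $c$ depends only on $\lambda$.

**Proof.** Let $|y|\ge\epsilon$ and choose $l$ with $|\hat y-v_l|<\epsilon$. We have
$$2\langle y,v_z\rangle-|v_z|^2=|y|-|y|\,|\hat y-v_z|^2+(|y|-1)|v_z|^2.$$
If $|\hat y-v_z|\ge2\epsilon$, this is smaller than the value for $l$ by at least $3\epsilon^2|y|-2\epsilon^3\big||y|-1\big|\ge\epsilon^3$. So, uniformly in such $y$, the vector $\pi(sy)$ puts mass $1-o(1)$ on the indices with $|\hat y-v_z|<2\epsilon$.

For these indices, Lemma 6 gives $\gamma_{lz}\le9\epsilon^2+o(1)$. All other $\gamma_{lz}$ are bounded. By Lemma 4(1),
$$\sum_z\pi_z(sy)\gamma_{kz}\le9\epsilon^2+o(1)\quad\text{for almost every }|y|\ge\epsilon\text{ with }g_k(sy)>0.\tag{8}$$

Fix $k$. For $j\ge1$ define
$$S_j=\{y:|y|\ge\epsilon,\ |\hat y-v_k|\ge11j\epsilon\},\qquad\rho_j=\mathbb P(Q=k,\ X/s\in S_j),\qquad\zeta_j=\frac2{s^2}\log\frac1{\rho_j}.$$
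We will use the elementary bound $|\hat y-v_z|\le2|y-v_z|+\epsilon$. It shows that $\rho_1\le\mathbb P(Q\ne Z)+\mathbb P(|\xi|\ge5\epsilon s)$. By Lemma 5, $\zeta_1\ge\epsilon^2/80-o(1)$.

Suppose $j\ge2$ and $\rho_j>0$. If $y\in S_j$ and $|\hat y-v_z|<2\epsilon$, the same bound shows that the open ball of radius $4\epsilon$ around $v_z$ lies in $S_{j-1}$. Hence $m_{kz}\le\rho_{j-1}+\mathbb P(|\xi|\ge4\epsilon s)$. Uniformly on $S_j$, we get
$$\sum_z\pi_z(sy)\gamma_{kz}\ge\min\{\zeta_{j-1},16\epsilon^2\}-o(1).$$
Compare this with (8). Then apply Lemma 4(3) to the part of label $k$ in $sS_j$. These two steps give
$$\zeta_{j-1}\le9\epsilon^2+o(1),\qquad\beta\zeta_{j-1}\le\zeta_j+o(1).\tag{9}$$

Choose $j_0$, depending only on $\lambda$, with $\beta^{j_0-1}>720$. If $\rho_{j_0+1}>0$, then (9) holds for $2\le j\le j_0+1$. This gives $\beta^{j_0-1}\epsilon^2/80\le9\epsilon^2+o(1)$, which fails for large $s$.

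So, up to a null set, label $k$ occupies only points $sy$ with $|y|<\epsilon$ or $|\hat y-v_k|<11(j_0+1)\epsilon$. Every such $y$ satisfies
$$|y-v_z|^2\ge1-\langle\hat v_k,v_z\rangle_+^2-c\epsilon.$$
For $|y|<\epsilon$ this is immediate. Otherwise it follows from $|y-v_z|^2\ge|v_z|^2-\langle\hat y,v_z\rangle_+^2$. The Gaussian tail bound completes the proof. ∎

We now construct the shapes. Let $u_1,\dots,u_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere. For small $\epsilon$, consider the $\epsilon$-shells with two further properties:

- $|v_z-u_z|<\epsilon$ for $z\le d+1$;
- the circumcenter $y_0$ of $v_1,\dots,v_{d+1}$ satisfies $|y_0|<\epsilon$ and is strictly closer to these points than to all other $v_z$.

All these conditions are open. To satisfy them, extend the simplex to a maximal $\epsilon/2$-separated subset of the sphere, and move the added points slightly outward.

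Fix such a shape. By Lemma 5, minimizers have at least $K$ labels for large $s$. Suppose that one has exactly $K$ along a sequence $s\to\infty$.

By affine independence, there is $\eta\in\mathbb R^d$ such that $w_ze^{\langle\eta,v_z\rangle}$ is constant over $z\le d+1$. On the ball of radius $s^{-2}$ around $sy_0+\eta/s$, the vector $\pi(x)$ converges uniformly to the uniform law on $\{1,\dots,d+1\}$. The ball has probability $\exp(-s^2|y_0-v_1|^2/2+o(s^2))$. Some label $k$ holds at least a fraction $1/K$ of it. Lemma 4(3), applied to that piece, and Lemma 7 give
$$\beta\Big(1-\frac1{d+1}\sum_{z\le d+1}\langle\hat v_k,u_z\rangle_+^2\Big)\le1+c'\epsilon+o(1),\tag{10}$$
where $c'$ depends only on $\lambda$.

Put $b_z=\langle\hat v_k,u_z\rangle_+$. Distinct vertices of the simplex have negative inner products, so
$$\sum_zb_z^2=\Big\langle\hat v_k,\sum_zb_zu_z\Big\rangle\le\Big|\sum_zb_zu_z\Big|\le\Big(\sum_zb_z^2\Big)^{1/2}.$$
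Thus $\sum_zb_z^2\le1$, and (10) yields $\beta d/(d+1)\le1+c'\epsilon$. Since $\lambda>1/d$, this is false once $\epsilon$ is small enough in terms of $d$ and $\lambda$.

Hence every minimizer has more than $K$ labels for large $s$. Theorem 2 completes the proof. ∎

### 7.6 Proof of Theorem 4

*Part 1.* Suppose no constant gives $\mathcal K_\lambda(P)=\{K\}$. By Lemma 5, there is then a sequence of mixtures with $\Delta^2/\log(2/w_*)\to\infty$, and of minimizers whose surplus labels have total mass $0<p\le e^{-\Delta^2/10}$. Put $b=\sqrt{2\log(1/p)}$. Both $\log(eK)$ and $\log(1/w_*)$ are $o(b^2)$.

Fix a small $\epsilon>0$. We have
$$\mathbb P\big(|X-\theta_Z|>(1+\epsilon)b\big)=p^{(1+\epsilon)^2+o(1)}.\tag{11}$$
So at least half of the surplus mass lies within distance $(1+\epsilon)b$ of the means. This region can be covered by $O_{d,\epsilon}(K)$ balls of radius $\epsilon b$. One of them, with center $x_0$, contains a surplus piece of mass $\rho=p^{1+o(1)}$.

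By (5), this piece has mean cost $\bar c\ge\log(w_*/p)$. Put $u_z=(\theta_z-x_0)/b$. By (11), its component law $\bar\pi$ gives mass $1-o(1)$ to the indices with $|u_z|\le1+2\epsilon$.

Let $\omega$ be uniform on the unit sphere and let $t=(2d)^{-1/2}$. Then $\mathbb E|\omega_1|=\mathbb E|\xi_1|/\mathbb E|\xi|\ge t$. For $|u|=a\le1$, restriction to the hemisphere facing $u$ gives
$$\mathbb E\big(1-|t\omega-u|^2\big)_+\ge\frac{1-a^2-t^2}2+at^2\ge\frac{t^2}2=\frac1{4d}.$$
The second inequality holds at $a=0$ and $a=1$, hence throughout by concavity. The function $(1-|\cdot|^2)_+$ is 2-Lipschitz. Therefore, eventually, some $y$ satisfies
$$\sum_z\bar\pi_z\big(1-|y-u_z|^2\big)_+\ge\frac1{4d}-5\epsilon>0.\tag{12}$$

Let $B$ be the unit ball around $x_0+by$. For every $z$ with $|y-u_z|\le1$, the joint density of $(X,Z=z)$ on $B$ is at least $p^{|y-u_z|^2+o(1)}$, uniformly in $z$. By (12), one of these exponents stays below $1$ by a fixed margin. The surplus labels have total mass $p$, so they occupy a vanishing fraction of the volume of $B$.

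Some main label $k$ thus has $\int_Bg_k\,dx\ge\operatorname{vol}(B)/(2K)$. For this label and all $z$,
$$\max\{m_{kz},\rho\}\ge p^{\min\{1,|y-u_z|^2\}+o(1)}.$$
Apply Lemma 4(2), divide by $\log(1/p)$, and use (12). In the limit,
$$1\le(1+\lambda)\Big(1-\frac1{4d}+5\epsilon\Big).$$
For $\lambda\le1/(4d)$ and small $\epsilon$, this is false. Theorem 2 gives part 1.

*Part 2.* Let $v$ be a maximal $\epsilon/2$-separated subset of the unit sphere. It is an $\epsilon$-shell. Let $w_z$ be the probability that $v_z$ is the point nearest to $\omega$. Then, for every $k$,
$$\sum_zw_z\langle v_k,v_z\rangle_+^2\le\mathbb E(\omega_1)_+^2+\epsilon=\frac1{2d}+\epsilon.$$
On the ball of radius $s^{-2}$ around the origin, $\pi(x)\to w$ uniformly. This ball has probability $e^{-s^2/2+o(s^2)}$.

If a minimizer had exactly $K$ labels along a sequence $s\to\infty$, the argument for (10) would give $\beta(1-1/(2d))\le1+c'\epsilon$. This is false for $\lambda>1/(2d-1)$ and small $\epsilon$. Lemma 5 and Theorem 2 give part 2. ∎

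### 7.7 Proof of Proposition 1

The one-label partition has $F=0$. Take a soft partition with at least two labels. Put $a_q=\mathbb P(Q=q\mid Z=1)\in(0,1)$ and $b_q=\mathbb P(Q=q\mid Z=2)$. Since $\beta\le2$, we have $F\ge2H(Q\mid Z)-H(Q)$. Bounding $H(Q)$ by its cross-entropy with $(a_q)$ gives
$$F\ge\sum_q\Big[(1-w)a_q\log\frac1{a_q}+wb_q\log\frac{a_q}{b_q^2}\Big].$$
A term with $b_q^2\le a_q$ is positive. For the other terms, Hölder's inequality gives $b_q^3\le a_q^2e^{3\Delta^2}$, and hence $b_q\le a_qe^{3\Delta^2}$. Such a term is at least $(1-w-we^{3\Delta^2})\,a_q\log(1/a_q)>0$. Thus $F>0$. ∎

### 7.8 Proof of Theorem 5

If the theorem fails, choose a counterexample with $\varepsilon=1/j$ and $n\ge j$ for each $j$. These data sets are regular with limit $P$, and their partitions are $o(1)$-stable. By Section 7.2, they eventually have $K$ blocks, a contradiction. ∎
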